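# Exact Dominance of Bias-Corrected Diagonal Discriminant Rules in Five or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** Huang, Tong, and Zhao (2010) showed that bias correction raises the class-weighted accuracy of diagonal linear discriminant analysis when the dimension $p$ tends to infinity and the squared distance $\delta$ between the class means is at most $2p$. In this article, both restrictions are removed within the same model. For any two unequal sample sizes, the correction increases the exact accuracy at every $\delta>0$ if and only if $p\ge5$. This follows from a comparison inequality that characterizes, for $p\ge5$, all decision boundaries that dominate the uncorrected one. The conclusion extends to an estimated common variance. We also confine the optimal boundary to a short interval that does not depend on $\delta$, and obtain an explicit rule that strictly dominates the bias-corrected rule itself.

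**Key words:** Bias correction; Class-weighted accuracy; Diagonal discriminant analysis; Dominance; Squared Bessel process; Unbalanced design.

## 1. Introduction

Diagonal linear discriminant analysis (DLDA) is a standard classifier for data with many features and few samples (Dudoit, Fridlyand, and Speed, 2002; Bickel and Levina, 2004). With unequal training samples it favors the larger class, because estimation noise inflates the distance to the centroid of the smaller class. Corrections for this effect go back to Moran and Murphy (1979). High-dimensional versions include those of Chan and Hall (2009), Huang, Tong, and Zhao (2010), Pang, Tong, and Ng (2013), Aoshima and Yata (2014), Bak and Jensen (2016), and Mojiri, Khalili, and Zeinal Hamadani (2022).

Huang et al. (2010) gave two guarantees for their bias-corrected rule, BLDA. Their Theorem 1 says that its scores dominate the plug-in scores under quadratic loss, which does not by itself imply better classification. Their Theorem 2 concerns classification with known variances. Using normal approximations, it gives a gain in accuracy when $p\to\infty$ and $0<\delta\le2p$. Their numerical work suggested that neither condition could be dropped: it showed losses for $p<5$ in one example, and for large $\delta$ at $p=50$ in another.

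The other accuracy comparisons known to us are also asymptotic. The closest is that of Wang and Jiang (2018), who showed that bias correction lowers the limiting error of linear discriminant analysis when $\delta$ is fixed and $p$ grows in proportion to the sample sizes. Matsumoto (2004) and Watanabe et al. (2015) chose rules and cut-off points from large-dimensional approximations. In finite samples, John (1961) and Moran (1975) derived expressions for the error rates, and Das Gupta (1965) proved optimality properties of a different rule, the maximum likelihood rule. These results do not determine when the bias correction lowers the exact error.

Here we show that BLDA dominates DLDA in classification accuracy, at all signal strengths, exactly when $p\ge5$. The reason is that for $p\ge5$ an infinitely strong signal is the least favorable case: a boundary that helps in that limit helps at every $\delta$. We also show that BLDA always overcorrects when $p\ge5$, and we give a rule that is uniformly better.

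Section 2 sets out the model. Section 3 characterizes the dominating boundaries. Section 4 applies the characterization to BLDA and locates the optimal boundary. Section 5 revisits a numerical example, and Section 6 discusses the scope of the results. Proofs are in the Appendices.

## 2. Diagonal Discriminant Analysis

We use the model of Huang et al. (2010, Section 4). Class $k=1,2$ has distribution $N_p(\boldsymbol\mu_k,I)$. Its mean is estimated by the average $\hat{\boldsymbol\mu}_k$ of $n_k$ independent observations, where $1\le n_1<n_2$. Any known common covariance matrix reduces to this case by standardization. Put $\delta=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2>0$. For a new observation $\boldsymbol y$, the difference between the discriminant scores is
$$\hat D=\|\boldsymbol y-\hat{\boldsymbol\mu}_1\|^2-\|\boldsymbol y-\hat{\boldsymbol\mu}_2\|^2 .$$

The rule with *boundary* $B$ selects class 1 if $\hat D<B$, and class 2 otherwise. We allow $B$ to be random, provided that it is independent of $\hat D$ and its distribution depends neither on the means nor on the class of $\boldsymbol y$. The class-weighted accuracy and its change relative to DLDA are
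$$CWA(B)=\tfrac12Pr(\hat D<B\mid\text{class 1})+\tfrac12Pr(\hat D\ge B\mid\text{class 2}),$$
$$Pr_\Delta(B)=CWA(B)-CWA(0).$$
These probabilities are exact, and are taken over both $\boldsymbol y$ and the training data. Write
$$d=\frac1{n_1}-\frac1{n_2},\qquad s=\frac1{n_1}+\frac1{n_2},\qquad m=4+s,\qquad r=\frac{m+d}{m-d}=\frac{2+1/n_1}{2+1/n_2},$$
so that $1<r<3/2$. DLDA has boundary $0$, and BLDA has boundary $U=pd$.

## 3. Dominating Decision Boundaries

Whether a boundary improves on DLDA is decided by the elementary convex function
$$\Lambda(x)=(m+d)^{p-1}e^{-x/(m+d)}+(m-d)^{p-1}e^{x/(m-d)},\tag{1}$$
which does not involve $\delta$.

**THEOREM 1.** *Let $1\le n_1<n_2$.*

*(i) If $p\ge5$, then for each $\delta>0$ there is a constant $C=C(p,n_1,n_2,\delta)>0$ such that*
$$Pr_\Delta(x)\ge C\{\Lambda(0)-\Lambda(x)\}\qquad\text{for all real }x.$$

*(ii) For every $p\ge1$ and real $x$,*
$$\lim_{\delta\to\infty}\frac{1-CWA(x)}{1-CWA(0)}=\frac{\Lambda(x)}{\Lambda(0)}.$$

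*(iii) If $p\ge5$ and $E\Lambda(B)\le\Lambda(0)$, then $Pr_\Delta(B)\ge0$ for every $\delta>0$. The conclusion is strict when the hypothesis is strict. Conversely, if $E\Lambda(B)>\Lambda(0)$, then for any $p\ge1$ we have $Pr_\Delta(B)<0$ for all sufficiently large $\delta$.*

The proof is in Appendix A. It treats the imbalance $d$, which enters as a covariance, as a continuous variable. Differentiating normal probabilities with respect to a covariance is a classical device (Plackett, 1954). Here it shows that the error rate and $\Lambda$ solve the same parabolic equation, so that a minimum principle can compare them.

## 4. Prediction Accuracy

Applying Theorem 1 to the boundary $U$ gives the sharp form of Theorem 2 of Huang et al. (2010).

**THEOREM 2.** *Let $1\le n_1<n_2$.*

*(i) If $p\ge5$, then $Pr_\Delta(U)>0$ for every $\delta>0$.*

*(ii) If $p\le4$, then $Pr_\Delta(U)<0$ for all sufficiently large $\delta$.*

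*(iii) Suppose instead that the covariance matrix is $\sigma^2I$ with $\sigma^2$ unknown, that $\delta=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2/\sigma^2$, and that $n_1\ge2$. Let $\hat\sigma^2$ be the average of the $p$ pooled sample variances. Then (i) and (ii) hold for the rule $\hat D<U\hat\sigma^2$ compared with the rule $\hat D<0$.*

The proof is in Appendix B. The critical dimension is the same for all pairs of unequal sample sizes.

We next consider the boundary $U_{opt}$ that maximizes $CWA$. Huang et al. (2010) set it aside, in part because it depends on the unknown $\delta$. That dependence turns out to be weak. Define
$$U_-=\frac{2\ln r}{r-1/r}\,(p-2)d,\qquad U_+=\sqrt{p(p-2)}\;d .$$
These satisfy $0.97(p-2)d<U_-<U_+<(p-1)d$.

**THEOREM 3.** *Let $1\le n_1<n_2$ and $p\ge5$. For every $\delta>0$, the function $CWA(x)$ is strictly increasing on $(-\infty,U_-]$ and strictly decreasing on $[U_+,\infty)$. Consequently every maximizer lies in $[U_-,U_+]$, and*
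$$CWA(U_+)>CWA(U)>CWA(0).$$

The proof is in Appendix C. Thus BLDA is inadmissible: subtracting $\sqrt{p(p-2)}/n_k$ from the $k$th score, in place of $p/n_k$, is better at every $\delta>0$. The lower endpoint $U_-$ cannot be raised, because it is the unique minimizer of $\Lambda$ and Theorem 1(ii) applies.

## 5. A Numerical Example

For $n_1=4$, $n_2=20$, and $p=50$, Huang et al. (2010, Section 5.2) reported $Pr_\Delta(U)<0$ when $\delta>133.9$. By Theorem 2, this sign change is an artifact of the normal approximation. In this example $U=10$, $m+d=4.5$, and $m-d=4.1$, so that
$$\frac{\Lambda(U)}{\Lambda(0)}=\frac{(45/41)^{49}e^{-10/4.5}+e^{10/4.1}}{(45/41)^{49}+1}\approx0.226 .$$
As $\delta\to\infty$, both error rates vanish, but that of BLDA is less than a quarter of that of DLDA.

The normal approximation also suggests that $U_{opt}>U$ for weak signals. Theorem 3 shows instead that $9.58<U_{opt}<9.80$ for every $\delta>0$.

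## 6. Discussion

In the two-class normal model, bias correction needs neither a large dimension nor a weak signal. Five features guarantee a gain, and four do not. The further gain from using $U_+$ requires no tuning, although the two boundaries are relatively close when $p$ is large.

The proofs use the rotational symmetry of the standardized model. They cover the whole setting of Theorem 2 of Huang et al. (2010), and Theorem 2 above also allows an estimated common variance. They do not cover separately estimated feature variances, ignored correlations, feature selection, or more than two classes. Whether a critical dimension exists in those settings is left open.

## Appendix A

### *Proof of Theorem 1*

Put $\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_2$, $\boldsymbol u=\hat{\boldsymbol\mu}_1-\hat{\boldsymbol\mu}_2$, and $\boldsymbol v=2\boldsymbol y-\hat{\boldsymbol\mu}_1-\hat{\boldsymbol\mu}_2$. Then $\hat D=-\boldsymbol u^T\boldsymbol v$, and $(\boldsymbol u,\boldsymbol v)$ is normal with
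$$E\boldsymbol u=\boldsymbol\mu,\quad E\boldsymbol v=\pm\boldsymbol\mu,\quad\operatorname{var}\boldsymbol u=sI,\quad\operatorname{var}\boldsymbol v=mI,\quad\operatorname{cov}(\boldsymbol u,\boldsymbol v)=-tI,$$
where $t=d$ and the upper sign refers to class 1. Keep $s$, $m$, and $\boldsymbol\mu$ fixed, and let $t$ range over $[-\tau,\tau]$, where $\tau=\sqrt{sm}$. Note that $d<\tau<m$.

Let $F_k(t,x)$ and $f_k(t,x)$ be the distribution function and density of $\hat D$ in class $k$. Let $\Lambda(t,x)$ be (1) with $t$ in place of $d$, and put
$$\mathcal E=1-F_1+F_2,\qquad K=-\partial_x\mathcal E=f_1-f_2,$$
$$L=-\partial_x\Lambda=(m+t)^{p-2}e^{-x/(m+t)}-(m-t)^{p-2}e^{x/(m-t)}.$$
Then $CWA(x)=1-\mathcal E(d,x)/2$. Changing the sign of $\boldsymbol v$ gives $F_2(t,x)=1-F_1(-t,-x)$. Hence the reflection $(t,x)\mapsto(-t,-x)$ preserves $\mathcal E$ and $\Lambda$, and reverses the signs of $K$ and $L$.

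In class 1, the conditional distribution of $\boldsymbol u$ given $\boldsymbol v$ is
$$N_p\{(1+\epsilon)\boldsymbol\mu-\epsilon\boldsymbol v,\ \lambda^2I\},\qquad\epsilon=t/m,\quad\lambda^2=(\tau^2-t^2)/m.\tag{A1}$$
Integrating first over $\boldsymbol u$ and then over $\boldsymbol v$ gives the class 1 moment generating function
$$M(t,z)=Ee^{z\hat D}=Q^{-p/2}\exp\left[\frac{\delta\{1-(m+t)z\}^2}{2mQ}-\frac{\delta}{2m}\right],\qquad Q=(1-tz)^2-\tau^2z^2.\tag{A2}$$
This is valid when $(t\pm\tau)\operatorname{Re}z<1$ for both signs.

**(i)** We use Lemmas 1–4, proved below. For $0<t\le\tau$ put $R(t)=K(t,0)/L(t,0)$. Define
$$V(t,x)=\mathcal E(d,0)-\mathcal E(t,x)-R(d)\{\Lambda(d,0)-\Lambda(t,x)\}.$$
By Lemma 3, $R(d)>0$, so $V$ is bounded below. By Lemma 1, $V$ solves (A3) with $j=p-1$. Also $\partial_xV=K-R(d)L$.

On the line $x=0$, equation (A3) gives
$$\partial_tV(t,0)=(p-1)\{R(d)-R(t)\}L(t,0),\qquad0<t<\tau.$$
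Here $L(t,0)>0$, and $R$ is nonincreasing by Lemma 3. Therefore $V(t,0)\ge V(d,0)=0$ on $[0,\tau]$. By reflection this also holds on $[-\tau,0]$.

On the line $t=-\tau$, Lemma 4 gives $\partial_xV\ge0$ for $x\ge0$. Hence $V(-\tau,x)\ge V(-\tau,0)\ge0$ there.

Lemma 2 now yields $V(t,x)\ge0$ for $|t|<\tau$ and $x>0$. Reflection gives the same for $x<0$. Taking $t=d$ proves (i) with $C=R(d)/2$.

**(ii)** Let $t=\pm d$ and $z=(m+t)^{-1}+i\xi$. On this line,
$$\operatorname{Re}Q=Q_0+(\tau^2-t^2)\xi^2,\qquad Q_0=\frac{4m}{(m+t)^2},$$
and $|Q|=O(1+\xi^2)$. Laplace inversion of (A2) gives
$$1-F_1(t,x)=\frac{e^{-\delta/(2m)}}{2\pi}\int_{-\infty}^\infty\frac{e^{-zx}}{zQ^{p/2}}\exp\left\{-\frac{\delta(m+t)^2\xi^2}{2mQ}\right\}d\xi.$$
The first factor of the integrand is bounded and integrable for every $p\ge1$. The second has modulus at most $\exp\{-c\delta\xi^2/(1+\xi^2)\}$ for some $c>0$. Thus the range $|\xi|>1$ contributes $O(e^{-c\delta/2})$ to the integral. On $|\xi|\le1$, rescale $\xi$ by $\sqrt\delta$ and apply dominated convergence. As $\delta\to\infty$,
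$$1-F_1(t,x)\sim c_\delta(m+t)^{p-1}e^{-x/(m+t)},\qquad c_\delta=\left(\frac m{2\pi\delta}\right)^{1/2}\frac{e^{-\delta/(2m)}}{(4m)^{(p-1)/2}}.$$
Adding the cases $(d,x)$ and $(-d,-x)$ gives $\mathcal E(d,x)\sim c_\delta\Lambda(x)$, which proves (ii).

**(iii)** For the first assertion, average (i) over the distribution of $B$. For the converse, (ii) and Fatou's lemma give
$$\liminf_{\delta\to\infty}\frac{1-CWA(B)}{1-CWA(0)}\ge\frac{E\Lambda(B)}{\Lambda(0)}>1.\qquad\square$$

In the following lemmas, $p\ge5$.

**LEMMA 1.** *The functions $\mathcal E$ and $K$ are bounded and continuous on $[-\tau,\tau]\times\mathbb R$. On $(-\tau,\tau)\times\mathbb R$, the equation*
$$\partial_tV=x\,\partial_x^2V-j\,\partial_xV\tag{A3}$$
*has the $C^{1,2}$ solutions $\mathcal E$ and $\Lambda$ when $j=p-1$, and $K$ and $L$ when $j=p-2$.*

*Proof.* Take $z=i\xi$ in (A2). The exponent is proportional to $\delta$, and $|M|\le1$ for every $\delta$. So the exponent has nonpositive real part, and $|M|\le|Q|^{-p/2}$. The factorization $Q=\{1-(t+\tau)z\}\{1-(t-\tau)z\}$ then gives $|M|\le(1+\tau^2\xi^2)^{-p/4}$ for all $|t|\le\tau$. This bound is integrable. By Fourier inversion, $f_1$ is bounded and jointly continuous, and hence so is $F_1$.

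For $z$ near zero, (A2) shows that $M(t,z)=(1-tz)^{-p}M\{0,z/(1-tz)\}$. Differentiation and analytic continuation give
$$\partial_tM=pzM+z^2\partial_zM.$$
Locally uniformly in $|t|<\tau$, the functions $M$, $\partial_tM$, and $z\,\partial_zM$ are $O(|\xi|^{-p})$ on the imaginary axis. We may therefore invert this identity, and also the identity divided by $z$. The results are
$$\partial_tf_1=\partial_x^2(xf_1)-p\,\partial_xf_1,\qquad\partial_tF_1=\partial_x(xf_1)-pf_1.$$
These are (A3) with $j=p-2$ and $j=p-1$, respectively. Equation (A3) is invariant under reflection, which handles class 2. The claims for $\Lambda$ and $L$ follow by direct differentiation. $\square$

**LEMMA 2.** *Let $j$ be a positive integer. Let $V$ be continuous and bounded below on $[-\tau,\tau]\times[0,\infty)$, and a $C^{1,2}$ solution of (A3) in the interior. Suppose that $V(-\tau,x)\ge0$ for all $x\ge0$. Then, for $|t|<\tau$ and $x>0$,*
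$$V(t,x)\ge\int_{-\tau}^tV(w,0)\,\psi(t-w)\,dw,$$
*where $\psi(\theta)=x^{j+1}\theta^{-j-2}e^{-x/\theta}/j!$ for $\theta>0$, and $\psi(\theta)=0$ otherwise.*

*Proof.* Let $W$ be a Brownian motion, and let $dX_\theta=\sqrt{2X_\theta}\,dW_\theta-j\,d\theta$ with $X_0=x$, up to the first zero $T$ of $X$. Then $2X$ is a squared Bessel process of dimension $-2j$. A squared Bessel process of dimension $\alpha<2$ started at $z>0$ first hits zero at a time distributed as $z/(2\Gamma)$, where $\Gamma$ is gamma with shape $1-\alpha/2$ and unit scale (Göing-Jaeschke and Yor, 2003). Hence $T$ has density $\psi$.

By Itô's formula and (A3), $V(t-\theta,X_\theta)$ is a local martingale before the time $\zeta=\min(T,t+\tau)$. It is bounded below, so localization, continuity, and Fatou's lemma give $V(t,x)\ge EV(t-\zeta,X_\zeta)$. The event $T<t+\tau$ contributes the stated integral. Its complement contributes a nonnegative amount. $\square$

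**LEMMA 3.** *On $(0,\tau)$, the function $R$ is positive and nonincreasing, and $K(t,0)/\{t(\tau^2-t^2)^{p/2-2}\}$ is nondecreasing.*

*Proof.* Put $q=p-2\ge3$, and let $\epsilon$ and $\lambda$ be as in (A1). To compute $f_1(t,0)$, condition on $\boldsymbol u=\rho\boldsymbol e$, where $\rho>0$ and $\|\boldsymbol e\|=1$. Then $\hat D=-\rho\,\boldsymbol e^T\boldsymbol v$. Polar coordinates contribute $\rho^{p-1}$, and the conditional density of $\hat D$ contributes a factor $\rho^{-1}$.

For fixed $\boldsymbol e$, the part of $\boldsymbol u$ orthogonal to $\boldsymbol e$ is independent of $(\boldsymbol e^T\boldsymbol u,\boldsymbol e^T\boldsymbol v)$. Put $c=\boldsymbol e^T\boldsymbol\mu$, and let $\phi_\lambda$ be the $N(0,\lambda^2)$ density. Evaluating the density of this pair at $(\rho,0)$ by (A1), we obtain
$$f_1(t,0)=\int_{\|\boldsymbol e\|=1}\Omega(c)\int_0^\infty\rho^q\phi_\lambda\{\rho-c(1+\epsilon)\}\,d\rho\,d\boldsymbol e,$$
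where
$$\Omega(c)=(2\pi s)^{-(p-1)/2}(2\pi m)^{-1/2}\exp\left(-\frac{\delta-c^2}{2s}-\frac{c^2}{2m}\right)$$
does not depend on $t$. Let $Z\sim N(0,1)$ and $G_\lambda(a)=\partial_aE|a+\lambda Z|^q$. Combining $\boldsymbol e$ with $-\boldsymbol e$, and using $f_2(t,0)=f_1(-t,0)$, gives
$$K(t,0)=\int_{c>0}c\,\Omega(c)J_c(\epsilon,\lambda)\,d\boldsymbol e,\qquad J_c(\epsilon,\lambda)=\int_{-\epsilon}^{\epsilon}G_\lambda\{c(1+\theta)\}\,d\theta.$$
It suffices to prove each claim for $J_c$ with $c>0$ fixed. As $t$ increases, $\epsilon$ increases within $(0,1)$ and $\lambda$ decreases.

We have $G_\lambda(0)=0$, and $G_\lambda'(a)=q(q-1)E|a+\lambda Z|^{q-2}$ is positive and nondecreasing for $a\ge0$. Thus $G_\lambda$ is positive and convex on $(0,\infty)$, and in particular $R>0$. Moreover $\partial_\lambda G_\lambda=\lambda G_\lambda''\ge0$ there, so $J_c$ is nondecreasing in $\lambda$.

Let $P_j(\epsilon)=(1+\epsilon)^j-(1-\epsilon)^j$, so that $L(t,0)=m^qP_q(\epsilon)$. To prove that $R$ is nonincreasing, it is now enough to show that $J_c/P_q$ is nonincreasing in $\epsilon$ for fixed $\lambda$.

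First, $P_j/P_q$ is nonincreasing for $1\le j\le q$. Indeed, let $a_i$ and $b_i$ be the coefficients of $P_j$ and $P_q$ for odd $i\le q$. Their ratio $\binom ji/\binom qi$ is nonincreasing in $i$, so
$$P_j'P_q-P_jP_q'=\sum_{i<l}(l-i)(a_lb_i-a_ib_l)\epsilon^{i+l-1}\le0.$$

Next, for $a\ge0$,
$$G_\lambda(a)=\begin{cases}qE(a+\lambda Z)^{q-1},&q\text{ even},\\ qE(a+\lambda Z)^{q-1}-2qE(\lambda Z-a)_+^{q-1},&q\text{ odd}.\end{cases}$$
The first term is a polynomial of degree $q-1$ with nonnegative coefficients. For odd $q$, combine its constant term with the second term. The result is concave, increasing, and zero at $a=0$. In both cases, therefore, $G_\lambda$ is a nonnegative combination of monomials $a^{j-1}$ with $j\le q$, plus a nonnegative concave function.

Each monomial contributes a nonnegative multiple of $P_j/P_q$ to $J_c/P_q$. The concave function contributes $P_1/P_q$ times its average over $[c-c\epsilon,c+c\epsilon]$. That average is nonnegative and nonincreasing in $\epsilon$. Hence $R$ is nonincreasing.

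For the last claim, $t(\tau^2-t^2)^{p/2-2}$ is a constant multiple of $\epsilon\lambda^{q-2}$, and
$$\frac{J_c(\epsilon,\lambda)}{\epsilon\lambda^{q-2}}=\frac1\epsilon\int_{-\epsilon}^\epsilon\lambda\,G_1\{c(1+\theta)/\lambda\}\,d\theta.$$
Since $G_1$ is convex on $[0,\infty)$ with $G_1(0)=0$, the right side is nondecreasing in $\epsilon$ and nonincreasing in $\lambda$. $\square$

**LEMMA 4.** *For $x\ge0$ and $0<t<\tau$, we have $R(t)L(-\tau,x)\le K(-\tau,x)\le0$.*

*Proof.* We have $L(\tau,-x)>0$, and $R(t)\ge R(\tau)$ by Lemma 3 and continuity. By reflection, it suffices to prove
$$0\le K(\tau,-x)\le R(\tau)L(\tau,-x).\tag{A4}$$

At $t=\tau$ we may write $\boldsymbol u=\boldsymbol\mu-\sqrt s\,\boldsymbol Z$ and $\boldsymbol v=\pm\boldsymbol\mu+\sqrt m\,\boldsymbol Z$, with $\boldsymbol Z\sim N_p(0,I)$. Put
$$a=\frac{\sqrt\delta(\sqrt m+\sqrt s)}{2\tau},\qquad b=\frac{\sqrt\delta(\sqrt m-\sqrt s)}{2\tau},\qquad\gamma=ab,\qquad\nu=\frac p2-1\ge\frac32.$$
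Completing the square shows that $-\hat D/\tau$ is distributed as $a^2-\chi_p^2(b^2)$ in class 1, and as $b^2-\chi_p^2(a^2)$ in class 2.

Let $I_\alpha$ be the modified Bessel function. Define $g_\alpha(z)=(1-z)^{\alpha/2}I_\alpha(\gamma\sqrt{1-z})$ for $0\le z<1$, and $g_\alpha(z)=0$ for $z\ge1$. With $w=x/\tau$ and $C_0=e^{-(a^2+b^2)/2}/(2\tau)$, the noncentral chi-square density gives
$$K(\tau,-x)=C_0e^{w/2}\left\{(a/b)^\nu g_\nu(w/a^2)-(b/a)^\nu g_\nu(w/b^2)\right\}.\tag{A5}$$
Since $a>b$ and $g_\nu$ is nonnegative and nonincreasing, the first inequality in (A4) follows.

The identity $a/b=(m+\tau)/(m-\tau)$ gives
$$L(\tau,-x)=(m^2-\tau^2)^\nu e^{w/2}\left\{(a/b)^\nu e^{-\gamma w/(2a^2)}-(b/a)^\nu e^{-\gamma w/(2b^2)}\right\}.$$
Comparing this with (A5) at $w=0$ shows that $R(\tau)(m^2-\tau^2)^\nu=C_0g_\nu(0)$. Hence, with $H(z)=g_\nu(0)e^{-\gamma z/2}-g_\nu(z)$,
$$R(\tau)L(\tau,-x)-K(\tau,-x)=C_0e^{w/2}\left\{(a/b)^\nu H(w/a^2)-(b/a)^\nu H(w/b^2)\right\}.\tag{A6}$$

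On $(0,1)$ we have $g_\alpha'=-(\gamma/2)g_{\alpha-1}$. Also $I_\alpha>I_{\alpha+1}$ on $(0,\infty)$ for $\alpha\ge-1/2$ (Soni, 1965; the endpoint case is $\cosh>\sinh$). Thus $g_{\nu-2}\ge g_{\nu-1}\ge g_\nu$. It follows that
$$h=H'+\frac\gamma2H=\frac\gamma2(g_{\nu-1}-g_\nu)$$
is nonnegative and nonincreasing on $[0,\infty)$. Since $H(0)=0$, the function
$$\frac{H(z)}z=\int_0^1e^{-\gamma z(1-\theta)/2}h(z\theta)\,d\theta$$
is also nonnegative and nonincreasing. Therefore
$$H(w/b^2)\le(a/b)^2H(w/a^2)\le(a/b)^{2\nu}H(w/a^2),$$
and (A6) is nonnegative. $\square$

## Appendix B

### *Proof of Theorem 2*

For a positive boundary $B$, define $A_1$ and $A_2$ by $Ee^{-B/(m+d)}=e^{-A_1}$ and $Ee^{B/(m-d)}=e^{A_2}$. When $A_2$ is finite, $\Lambda(0)-E\Lambda(B)$ has the sign of $r^{p-1}(1-e^{-A_1})-(e^{A_2}-1)$. This is the sign of
$$\Xi=(p-1)\ln r-\frac{A_1+A_2}2-\ln\frac{\sinh(A_2/2)}{\sinh(A_1/2)}.$$
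By Theorem 1(iii), it suffices to determine that sign.

Two elementary facts are needed. First, $d\ln\sinh z/d\ln z=z\coth z$ lies between $1$ and $1+\min(z^2/3,z)$. Since $0<A_1<A_2$, it follows with $z=A_2/2$ that
$$\ln\frac{A_2}{A_1}\le\ln\frac{\sinh(A_2/2)}{\sinh(A_1/2)}\le\{1+\min(z^2/3,z)\}\ln\frac{A_2}{A_1}.\tag{A7}$$
Second, $(r-1/r)/\ln r=2\sinh(\ln r)/\ln r$ is increasing and exceeds $2$ for $r>1$. It is below $2.06$ at $r=3/2$, and below $2.02$ at $r=5/4$.

**(i)** For $B=U$ we have $A_1=p(1-1/r)/2$ and $A_2=p(r-1)/2$. Thus $A_2/A_1=r$, $(A_1+A_2)/2=p(r-1/r)/4$, and $z<p/8$. By (A7),
$$\Xi/\ln r\ge0.485p-2-\min(p^2/192,\ p/8).$$
The right side exceeds $0.29$ at $p=5$. For $p\ge6$ it is at least $0.36p-2>0$.

**(ii)** The lower bound in (A7) and $r-1/r>2\ln r$ give $\Xi<(p/2-2)\ln r$. Hence $\Xi<0$ when $p\le4$.

**(iii)** After division by $\sigma^2$, the boundary is $B=U\hat\sigma^2/\sigma^2$. It is independent of $\hat D$ and is distributed as $U\chi^2_{pN}/(pN)$, where $N=n_1+n_2-2\ge n_2\ge3$. For $p\le4$, Jensen's inequality and the proof of (ii) give $E\Lambda(B)\ge\Lambda(U)>\Lambda(0)$.

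Let $p\ge5$. Since $n_1\ge2$, we have $r<5/4$ and
$$\alpha:=\frac{r-1}N=\frac{n_2-n_1}{n_1(2n_2+1)N}\le\frac{n_2-2}{2n_2(2n_2+1)}\le\frac1{30}.$$
The chi-square moment generating function gives
$$A_1=\frac{pN}2\ln(1+\alpha/r),\qquad A_2=-\frac{pN}2\ln(1-\alpha).$$
For $0<\beta\le1/30$,
$$\beta e^{-\beta/2}\le\ln(1+\beta)\le\beta,\qquad-\ln(1-\beta)\le\beta(1-\beta)^{-1/2}\le\beta e^{0.52\beta}\le1.018\beta.$$
It follows that $z\le1.018p/16<p/15$, and that
$$\frac{A_1+A_2}2\le\frac{1.018\,p(r-1/r)}4\le0.515\,p\ln r,$$
$$\ln\frac{A_2}{A_1}\le\ln r+\frac{0.52(r-1/r)}N\le1.36\ln r.$$
By (A7),
$$\Xi/\ln r\ge0.485p-2.36-1.36\min(p^2/675,\ p/15).$$
The right side exceeds $0.01$ at $p=5$. For $p\ge6$ it is at least $0.394p-2.36>0$. $\square$

## Appendix C

### *Proof of Theorem 3*

Since $CWA'(x)=K(d,x)/2$, we need the sign of $K(d,x)$. We use Lemma 2 with $j=p-2$, together with the standard single-crossing argument (Karlin, 1968). By Lemmas 1 and 4, the hypotheses of Lemma 2 hold for $V=-K$. They also hold for $V=K-R(w_0)L$ with any $w_0\in(0,\tau)$, because $L$ is bounded above for $x\ge0$.

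**(i) The range $x\le0$.** Lemma 3 gives $K(d,0)>0$. For $x<0$, reflection and Lemma 2 at the point $(-d,|x|)$ give
$$K(d,x)=-K(-d,|x|)\ge\int_d^\tau K(w,0)\,\psi(w-d)\,dw>0.$$

Now fix $x>0$. For both choices of $V$, the function $V(\cdot,0)$ is odd, so Lemma 2 becomes
$$V(d,x)\ge\int_0^\tau V(w,0)\,\omega(w)\,dw,\qquad\omega(w)=\psi(d-w)-\psi(d+w).\tag{A8}$$
Clearly $\omega(w)<0$ for $w\ge d$. For $w=d\tanh(\eta/2)$ with $\eta>0$,
$$\ln\frac{\psi(d-w)}{\psi(d+w)}=p\eta-\frac xd\sinh\eta.$$
Since $\sinh\eta/\eta$ increases from $1$ to $\infty$, there is $w_0\in[0,d)$ such that $\omega>0$ on $(0,w_0)$ and $\omega<0$ on $(w_0,\tau)$. Moreover, $w_0>0$ exactly when $x<pd$.

**(ii) The range $0<x<U_-$.** Here $w_0>0$. Take $V=K-R(w_0)L$. By Lemma 3,
$$V(w,0)\,\omega(w)=\{R(w)-R(w_0)\}L(w,0)\,\omega(w)\ge0.$$
Thus (A8) gives $K(d,x)\ge R(w_0)L(d,x)$. This is positive, because $L(d,\cdot)$ is strictly decreasing and vanishes at $U_-$.

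**(iii) The range $x\ge U_+$.** Taking $V=-K$ in (A8) gives
$$K(d,x)\le\int_0^\tau K(w,0)\,\omega(w)\,dw<\int_0^dK(w,0)\,\omega(w)\,dw.$$
If $w_0=0$, the last integral is negative. Otherwise put $\kappa(w)=w(d^2-w^2)^{p/2-2}$. The ratio $K(w,0)/\kappa(w)$ is nondecreasing on $(0,d)$, by Lemma 3 and because $(\tau^2-w^2)/(d^2-w^2)$ is increasing. Hence
$$\int_0^dK(w,0)\,\omega(w)\,dw\le\frac{K(w_0,0)}{\kappa(w_0)}\int_0^d\kappa(w)\,\omega(w)\,dw=\frac{K(w_0,0)}{\kappa(w_0)}\int_{-d}^d\kappa(w)\,\psi(d-w)\,dw.$$
The substitution $z=(d+w)/(d-w)$ turns the last integral into a positive multiple of
$$\int_0^\infty(z^2-1)z^{p/2-2}e^{-xz/(2d)}\,dz=\Gamma\!\left(\frac p2-1\right)\left(\frac{2d}x\right)^{p/2-1}\left\{\frac{p(p-2)d^2}{x^2}-1\right\}.$$
This is nonpositive for $x\ge U_+$, so $K(d,x)<0$ there.

The two monotonicity claims follow. Since $U_+<U$, they give $CWA(U_+)>CWA(U)$, and Theorem 2(i) gives $CWA(U)>CWA(0)$. $\square$
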